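\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\parabold}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\interior}{\mathsf{int}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\diag}{\mathsf{diag}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\newcommand{\tG}{\mathsf{G}}
\newcommand{\trans}{^{\mathsf{T}}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbq}{\mathbf{q}}
\newcommand{\bbu}{\mathbf{u}}
\newcommand{\bbw}{\mathbf{w}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bby}{\mathbf{y}}
\newcommand{\bbz}{\mathbf{z}}
\newcommand{\bbA}{\mathbf{A}}
\newcommand{\bbB}{\mathbf{B}}
\newcommand{\bbH}{\mathbf{H}}
\newcommand{\bbI}{\mathbf{I}}
\newcommand{\bbJ}{\mathbf{J}}
\newcommand{\bbK}{\mathbf{K}}
\newcommand{\bbM}{\mathbf{M}}
\newcommand{\bbP}{\mathbf{P}}
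\newcommand{\bbQ}{\mathbf{Q}}
\newcommand{\bbR}{\mathbf{R}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Volume, Faces and Extremism:\\A Short Proof for Multiplicative Weights in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the extremism theorem of Cheung and Piliouras: in a generic zero-sum game,
Multiplicative Weights Updates (MWU) brings both players close to pure strategies at the same time, from a dense set of starting points.
The proof studies MWU on the closed strategy space, and rests on two facts:
\begin{enumerate}[leftmargin=0.2in]
\item By skew-symmetry, the Jacobian determinant of the dual update exceeds one, except on faces where the players do not interact.
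\item On those faces, MWU has a closed form and converges to a pure profile.
\end{enumerate}
Compactness then replaces the expansion in the step-size and the timing analysis of the original proof.
The conclusion is also stronger. It holds for every step-size and almost every starting point, and the assumption on $2\times2$ sub-matrices is not needed.
\end{abstract}

\section{Introduction}\label{sect:intro}

When two players of a zero-sum game learn by Multiplicative Weights Updates (MWU) with a small step-size,
their average play approximates a Nash equilibrium~\cite{FS1999}.
Their actual play does not: Bailey and Piliouras~\cite{BP2018} and Cheung~\cite{Cheung2018} showed that it moves away from a fully mixed equilibrium,
toward the boundary of the strategy space.

Volume gives finer information. Eshel and Akin~\cite{EA1983} found that the continuous-time version of MWU preserves volume in the space of cumulative payoffs.
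Cheung and Piliouras~\cite{CP2019} found that MWU itself expands this volume in zero-sum games, and in~\cite{CP2020} they deduced their \emph{extremism theorem}.
It concerns an $n\times m$ payoff matrix $\bbA$, with entries in $[-1,1]$, such that
\begin{enumerate}
\item[(A)] every $2\times2$ sub-matrix is at distance at least $\alpha_1>0$ from the matrices of the form $(a_j+b_k)$;
\item[(B)] any two entries sharing a row or a column differ by at least $\alpha_2>0$.
\end{enumerate}
Put $N=\max\{n,m\}$. The theorem~\cite[Theorem 9]{CP2020} says that if $0<\delta<\alpha_2/4$ and the step-size obeys
\begin{equation}\label{eq:old}
0<\ep<\min\left\{\frac1{32n^2m^2},~\frac{\alpha_1^2}{18}\left(\frac{\delta}{N-1}\right)^{8(N-1)/(\alpha_2-4\delta)+2}\right\},
\end{equation}
then from a dense set of fully mixed starting points, MWU reaches a profile where each player puts probability at least $1-\delta$ on a single strategy.

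The proof in~\cite{CP2020}, which is the only one we know of, has two stages.
A volume argument, based on an expansion of a determinant in powers of $\ep$, makes one player very nearly pure.
A timing argument then shows that she stays nearly pure for long enough that her opponent becomes nearly pure too.
Fitting the two stages together produces the bound~\eqref{eq:old}. Can one volume argument handle both players at once?

\parabold{Our Contributions, and Roadmap.}
It can. We prove that under (B) alone, for \emph{every} $\ep>0$ and \emph{almost every} starting point,
MWU comes arbitrarily close to pure profiles infinitely often (Theorem~\ref{thm:extremism}).
Section~\ref{sect:prelim} sets up notation, and the whole proof is in Sections~\ref{sect:pf-unavoid} and~\ref{sect:pf-extremism}.
It uses only linear algebra, compactness and the change-of-variables formula. Figure~\ref{fig:compare} shows which steps it replaces.
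One thing is lost: the estimates in~\cite{CP2020} can be used to bound the hitting time explicitly, while compactness gives no explicit bound.
The extremism theorem itself does not assert one.

\begin{figure}[htp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & In \cite{CP2020}, using \cite{CP2019} & Here\\
\hline
Volume expansion & Leibniz expansion, variance formula, remainder bound & skew-symmetry\\
Uniform expansion rate & explicit estimate from (A) & compactness\\
Both players nearly pure & timing argument, induction over strategies (Lemma 14) & closed form~\eqref{eq:closed}\\
Infinitely many visits & nested compact sets & no separate argument\\
Rock-Paper-Scissors & separate case analysis (Theorem 15) & no separate argument\\
\hline
\end{tabular}
\caption{The two proofs of extremism.}\label{fig:compare}
\end{figure}

The two appendices are not needed for extremism.
They give short proofs of the companion results of~\cite{CP2020} on general-sum games and on the volume change of Optimistic MWU (OMWU).

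\parabold{Extremism (Section~\ref{sect:extremism}).}
The main idea is the choice of the set to which the volume argument is applied.
We take the set $X$ of all profiles, boundary profiles included, whose flows \emph{never} come near a pure profile. This set is compact.
Expansion can fail only on a face where the payoffs have the form $a_j+b_k$, and on such a face MWU converges to a pure profile.
So $X$ misses these faces, and expansion is uniform on $X$.

Arguments on faces have been used in related settings.
Flokas et al.~\cite{FVLMP2020} combine them with volume preservation to show that asymptotically stable sets of continuous-time learning contain pure profiles.
Bailey, Nagarajan and Piliouras~\cite{BNP2021} extend \emph{stochastic} MWU to the closed strategy space to show that it concentrates on pure profiles, also under a no-ties condition.
See~\cite{CLM2025} for extremism caused by noise in general games.

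\parabold{Unavoidability (Section~\ref{sect:unavoid}).}
Almost no flow can stay in a set where expansion is uniform, because volume would grow exponentially while cumulative payoffs grow only linearly.
This comparison is due to Cheung and Piliouras~\cite[Lemma 6]{CP2020}, and we keep it.
We obtain the expansion from the skew-symmetric form of the dual update, which is known from energy analyses such as~\cite{WTP2022}.
The role of the matrices $(a_j+b_k)$ was identified in~\cite[Lemma 3]{CP2019}, for the $\ep^2$-coefficient of the determinant at fully mixed profiles.
Our Lemma~\ref{lem:skew} is a counterpart for the whole determinant, at all profiles and all step-sizes.

\section{Preliminary}\label{sect:prelim}

\subsection{Games}

A zero-sum game $(\bbA,-\bbA)$ is given by Player 1's payoff matrix $\bbA\in[-1,1]^{n\times m}$, where $n,m\ge2$. Put $d=n+m$.
The \emph{primal space} $\Delta\subset\rr^d$ is the compact set of profiles $\bbw=(\bbx,\bby)$, where $\bbx\in\rr^n$ and $\bby\in\rr^m$ are probability vectors.
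The fully mixed profiles form $\interior(\Delta)$.
``Almost every'' refers to Lebesgue measure on $\Delta$, so a property of almost every point holds on a dense subset of $\interior(\Delta)$.

\begin{definition}
A point $(\bbx,\bby)\in\Delta$ is \emph{trivial} if there are numbers $a_j,b_k$ with $A_{jk}=a_j+b_k$ for all $j\in\supp(\bbx)$ and $k\in\supp(\bby)$.
The game has \emph{no ties} if each row and each column of $\bbA$ has distinct entries.
\end{definition}

\subsection{MWU in Primal and Dual Spaces}

One step of MWU with step-size $\ep>0$ is the map $\Phi(\bbx,\bby)=(\bbx^+,\bby^+)$ given by
\begin{equation}\label{eq:primal}
x_j^+=\frac{x_j\,e^{\ep[\bbA\bby]_j}}{\sum_\ell x_\ell\,e^{\ep[\bbA\bby]_\ell}},\qquad
y_k^+=\frac{y_k\,e^{-\ep[\bbA\trans\bbx]_k}}{\sum_\ell y_\ell\,e^{-\ep[\bbA\trans\bbx]_\ell}}.
\end{equation}
It is continuous on all of $\Delta$ and preserves supports. The \emph{flow} of $\bbw$ is the sequence $(\bbx^t,\bby^t)=\Phi^t(\bbw)$, $t\ge0$.

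The \emph{dual space} is $\rr^d$, with points $\bbz=(\bbp,\bbq)$. Let $\tG(\bbz)$ be the profile with $x_j\propto e^{p_j}$ and $y_k\propto e^{q_k}$.
Then $\Phi\circ\tG=\tG\circ F$, where
\[
F(\bbz)=\bbz+\ep\,\bbM\,\tG(\bbz),\qquad \bbM=\begin{bmatrix}\zero&\bbA\\-\bbA\trans&\zero\end{bmatrix}=-\bbM\trans.
\]
The map $F$ changes each coordinate by at most $\ep$.
Since $\bbz\mapsto(\tG(\bbz),p_n,q_m)$ is a diffeomorphism from $\rr^d$ onto $\interior(\Delta)\times\rr^2$,
a Borel subset of $\Delta$ has measure zero whenever its preimage under $\tG$ does.

\subsection{Jacobian and Volume}

The Jacobian of $\tG$ at $\bbz$ depends only on $\bbw=(\bbx,\bby)=\tG(\bbz)$. It is
\[
\bbH(\bbw)=\begin{bmatrix}\bbH_\bbx&\zero\\\zero&\bbH_\bby\end{bmatrix},\qquad
\bbH_\bbx=\diag(\bbx)-\bbx\bbx\trans,\quad \bbH_\bby=\diag(\bby)-\bby\bby\trans.
\]
We use this formula to define $\bbH(\bbw)$ for every $\bbw\in\Delta$. Its blocks are covariance matrices, so it is positive semidefinite.
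The \emph{volume integrand}
\[
D(\bbw)=\det\bigl(\bbI+\ep\,\bbM\,\bbH(\bbw)\bigr)
\]
is a polynomial in $\bbw$, hence continuous on $\Delta$. If $F$ is injective, the change-of-variables formula gives
\begin{equation}\label{eq:cov}
\vol(F(S))=\int_S|D(\tG(\bbz))|\,\mathsf{d}\bbz\qquad\text{for every compact }S\subset\rr^d.
\end{equation}

\section{Unavoidability of MWU in Zero-Sum Games}\label{sect:unavoid}

In this section, the zero-sum game and the step-size $\ep>0$ are arbitrary.

\begin{theorem}\label{thm:unavoid}
Let $X\subset\Delta$ be a compact set with no trivial point. Then the flow of almost every point is outside $X$ at infinitely many times.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:unavoid}}\label{sect:pf-unavoid}

Both parts of the next lemma come from the skew-symmetry of $\bbM$.

\begin{lemma}\label{lem:skew}
(i) $F$ is injective. (ii) $D\ge1$ on $\Delta$, with equality only at trivial points.
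\end{lemma}

\begin{proof}
(i) Suppose $F(\bbz)=F(\bbz')$, and put $\bbw=\tG(\bbz)$, $\bbw'=\tG(\bbz')$. Then $\bbz-\bbz'=-\ep\bbM(\bbw-\bbw')$, so
\[
0=\langle\bbz-\bbz',\,\bbw-\bbw'\rangle=\sum_{i=1}^d(\ln w_i-\ln w_i')(w_i-w_i').
\]
The second equality holds because, over the coordinates of one player, $z_i-\ln w_i$ and $z'_i-\ln w'_i$ are constant and $w_i-w_i'$ sums to zero.
Each summand is positive unless $w_i=w_i'$. Hence $\bbw=\bbw'$, and so $\bbz=\bbz'$.

(ii) Write $\bbH=\bbH(\bbw)$. The matrix $\bbK=\bbH^{1/2}\bbM\bbH^{1/2}$ is real and skew-symmetric,
so it is diagonalizable over $\mathbb{C}$ and its non-zero eigenvalues form pairs $\pm\mathrm{i}\sigma_\ell$ with $\sigma_\ell>0$.
By the identity $\det(\bbI+\bbP\bbQ)=\det(\bbI+\bbQ\bbP)$,
\[
D(\bbw)=\det(\bbI+\ep\bbK)=\prod_\ell(1+\ep^2\sigma_\ell^2)\ge1.
\]
Equality forces $\bbK=\zero$, and hence $\bbH\bbM\bbH=\zero$.
The upper right block of $\bbH\bbM\bbH$ is $\bbH_\bbx\bbA\bbH_\bby$, whose $(j,k)$ entry is $x_jy_kW_{jk}$, where
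\begin{equation}\label{eq:W}
W_{jk}=A_{jk}-[\bbA\bby]_j-[\bbA\trans\bbx]_k+\bbx\trans\bbA\bby.
\end{equation}
So $W_{jk}=0$ on $\supp(\bbx)\times\supp(\bby)$, which shows that $\bbw$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unavoid}]
By Lemma~\ref{lem:skew} and compactness, there is $\lambda>1$ with $D\ge\lambda$ on $X$. For positive integers $R$ and $\tau$, consider the compact set
\[
S=\{\bbz\in[-R,R]^d~:~\tG(F^t(\bbz))\in X\text{ for all }t\ge\tau\}.
\]
By~\eqref{eq:cov} and Lemma~\ref{lem:skew}, the first $\tau$ applications of $F$ do not decrease its volume, and each later one multiplies the volume by at least $\lambda$.
As each coordinate moves by at most $\ep$ per step,
\[
\lambda^{t-\tau}\,\vol(S)~\le~\vol(F^t(S))~\le~(2R+2\ep t)^d\qquad\text{for all }t\ge\tau.
\]
Letting $t\to\infty$ gives $\vol(S)=0$. The union of these countably many sets $S$ is the preimage under $\tG$ of the set of points whose flows eventually stay in $X$.
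That set therefore has measure zero.
\end{proof}

\section{Extremism of MWU in Zero-Sum Games}\label{sect:extremism}

\begin{definition}
For $0<\delta<1/2$, the \emph{extremal domain} $E_\delta$ is the set of $(\bbx,\bby)\in\Delta$ with $\max_jx_j\ge1-\delta$ and $\max_ky_k\ge1-\delta$.
\end{definition}

\begin{theorem}[Extremism]\label{thm:extremism}
Let $(\bbA,-\bbA)$ be a zero-sum game with no ties, and let $\ep>0$.
For almost every starting point in $\interior(\Delta)$, and so for a dense set of them, the flow visits $E_\delta$ infinitely often for every $0<\delta<1/2$.
\end{theorem}

\begin{theorem}\label{thm:leave}
Suppose also that the game has no pure Nash equilibrium. Let $\alpha_2$ be the least gap between two entries of $\bbA$ sharing a row or a column.
If $0<\delta<\alpha_2/4$ and $\ep+4\delta<2$, then the flow of almost every point enters and leaves $E_\delta$ infinitely often.
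\end{theorem}

Theorem~\ref{thm:extremism} contains~\cite[Theorem 9]{CP2020}, since (B) says that there are no ties, and $\alpha_2/4\le1/2$.
It also covers Rock-Paper-Scissors, which violates (A) and is treated in~\cite[Theorem 15]{CP2020} for $\ep<\delta^{22}/(34\times10^6)$.
Theorem~\ref{thm:leave} contains~\cite[Theorem 10]{CP2020}. The additional hypotheses there are that all entries of $\bbA$ are at distance at least $r>0$ from the value of the game,
and that $6\ep+4\delta\le r$. The first excludes pure equilibria, and the second gives $\ep+4\delta<2$ because $r\le2$.

One cannot replace ``almost every'' by ``every'' in Theorem~\ref{thm:extremism}, as a fully mixed equilibrium is a fixed point.
Nor can the condition on ties simply be dropped: if all rows of $\bbA$ are equal, Player 1 never moves.

\subsection{Proof of Theorem~\ref{thm:extremism}}\label{sect:pf-extremism}

It suffices to treat each of the countably many values $\delta=1/3,1/4,\ldots$ separately.
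Let $U\subset E_\delta$ be the relatively open subset of $\Delta$ where $\max_jx_j>1-\delta$ and $\max_ky_k>1-\delta$, and let
\[
X=\{\bbw\in\Delta~:~\Phi^t(\bbw)\notin U\text{ for all }t\ge0\}.
\]
Since $\Phi$ is continuous on $\Delta$, the set $X$ is compact.

We claim that $X$ has no trivial point. Let $(\bbx,\bby)$ be trivial, with $A_{jk}=a_j+b_k$ on its supports. The supports do not change along the flow.
So a strategy $j\in\supp(\bbx)$ earns $a_j+\sum_{k\in\supp(\bby)}b_ky_k^t$ at time $t$, and the second term cancels in~\eqref{eq:primal}.
The same reasoning applies to Player 2. Thus, on the supports,
\begin{equation}\label{eq:closed}
x_j^t\propto x_j\,e^{\ep ta_j},\qquad y_k^t\propto y_k\,e^{-\ep tb_k}.
\end{equation}
As there are no ties, the $a_j$ are distinct and the $b_k$ are distinct.
Hence $\bbx^t$ and $\bby^t$ both converge to pure strategies, and the flow enters $U$. This proves the claim.

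By Theorem~\ref{thm:unavoid}, the flow of almost every point is outside $X$ at arbitrarily late times.
By the definition of $X$, it visits $U$ at or after each such time.\qed

\subsection{Proof of Theorem~\ref{thm:leave}}

By Theorem~\ref{thm:extremism}, it is enough to show that no flow in $\interior(\Delta)$ stays in $E_\delta$ forever. Suppose that one does.
A step of MWU changes $\ln\frac{x_j}{1-x_j}$ by at most $2\ep$, and $x_j$ is a $\frac14$-Lipschitz function of this quantity.
So $x_j$ changes by at most $\ep/2<1-2\delta$, and cannot fall from at least $1-\delta$ to at most $\delta$. The same is true of $y_k$.
Hence a single pair $(j,k)$ satisfies $x_j^t,y_k^t\ge1-\delta$ for all $t$.

This pair is not an equilibrium, so one player gains at least $\alpha_2$ by deviating. By symmetry, assume that $A_{ik}\ge A_{jk}+\alpha_2$ for some $i$. Then for all $t$,
\[
[\bbA\bby^t]_i-[\bbA\bby^t]_j~\ge~(1-\delta)\alpha_2-2\delta~\ge~\alpha_2-4\delta~>~0.
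\]
By~\eqref{eq:primal}, $x_i^t/x_j^t\to\infty$, which contradicts $x_j^t\ge1-\delta$.\qed

\appendix

\section{Unavoidability of MWU in General-Sum Games}\label{app:general}

Let Player 2 have an arbitrary payoff matrix $\bbB\in[-1,1]^{n\times m}$, so that $\bbB\trans$ replaces $-\bbA\trans$ in~\eqref{eq:primal} and in $\bbM$.
The map $f=\bbM\tG$ has Jacobian $\bbJ=\bbM\bbH$. Its diagonal blocks vanish, and its other entries are
\[
J_{j,n+k}=y_k(A_{jk}-[\bbA\bby]_j),\qquad J_{n+k,j}=x_j(B_{jk}-[\bbB\trans\bbx]_k).
\]
In particular, odd powers of $\bbJ$ have trace zero. The function $C$ of~\cite[Equation (9)]{CP2020} is
\[
C=-\sum_{j,k}J_{j,n+k}\,J_{n+k,j}=-\tfrac12\tr\bbJ^2.
\]
We write $\|\cdot\|$ for the maximum norm and its operator norm.
Each absolute row sum of $\bbJ$ is the mean absolute deviation of a random variable in $[-1,1]$. Hence $\|\bbJ\|\le1$, and $f$ is $1$-Lipschitz.

\begin{theorem}\label{thm:general}
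Suppose $C\ge\overline C>0$ on a set $U\subset\Delta$. If $\ep\le1/2$ and $d\ep^2<\overline C$, then the flow of almost every point reaches a point outside $U$.
\end{theorem}

This contains~\cite[Theorem 5]{CP2020}, which gives a dense set of such points in an open set $U$ under the stronger condition $\ep<\min\{1/(32n^2m^2),\overline C\}$.

\begin{proof}
The map $F$ is injective because $\ep f$ is a contraction. Since $|\tr\bbJ^\ell|\le d$ and the odd terms vanish,
\[
\ln D=\sum_{\ell\ge1}\frac{(-1)^{\ell+1}\ep^\ell}{\ell}\tr\bbJ^\ell~\ge~C\ep^2-\frac{d\ep^4}{4(1-\ep^2)}~\ge~(C-d\ep^2)\ep^2.
\]
So for some $\lambda>1$ we have $D\ge\lambda$ on the closure $X$ of $U$. Now repeat the proof of Theorem~\ref{thm:unavoid} with $\tau=0$.
\end{proof}

\section{Volume Analysis of OMWU}\label{app:omwu}

In the notation of Appendix~\ref{app:general}, OMWU is the recursion
\[
\bbz^1=\bbz^0,\qquad \bbz^{t+1}=\bbz^t+\ep\bigl(2f(\bbz^t)-f(\bbz^{t-1})\bigr).
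\]
Let $S(t)$ be the image of a measurable set $S$ under $\bbz^0\mapsto\bbz^t$.
Let $\alpha_1$ be the minimum, over all numbers $a_j,b_k$ and all $2\times2$ sub-matrices of $(A_{jk}-a_j-b_k)$, of the largest entry minus the smallest.

\begin{theorem}\label{thm:omwu}
Suppose $\alpha_1,\delta>0$, put $\gamma=\delta^2\alpha_1^2/4$, and let $\ep$ be small enough in terms of $\gamma$ and $d$.
Let $T\ge7$. Suppose that at every point of $\tG(S(t))$, for $t<T$, each player has at least two probabilities above $\delta$. Then
\[
\vol(S(T))\ge(1+\gamma\ep^2)^T\,\vol(S)~\text{ if }\bbB=\bbA,\qquad
\vol(S(T))\le(1-\gamma\ep^2)^T\,\vol(S)~\text{ if }\bbB=-\bbA.
\]
\end{theorem}

These are the volume bounds of~\cite[Theorems 12 and 16]{CP2020}. They are stated there without a lower bound on $T$, but one is needed because $S(1)=S$.
That paper passes through an auxiliary differential equation, whereas we differentiate the recursion directly.

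\begin{proof}
Assume $\ep\le1/8$. Let $\bbP_t$ be the Jacobian of $\bbz^0\mapsto\bbz^t$, and let $\bbJ_t,C_t$ be the values of $\bbJ,C$ at $\tG(\bbz^t)$.
The constants in $O(\cdot)$ depend only on $d$.

\parabold{Step 1.}
Let $\bbu_t$ be either the difference of two trajectories, or $\bbP_t\bbu$ for a fixed vector $\bbu$.
In both cases $\bbu_1=\bbu_0$ and $\|\bbu_{t+1}-\bbu_t\|\le\ep(2\|\bbu_t\|+\|\bbu_{t-1}\|)$.
If $\|\bbu_{t-1}\|\le2\|\bbu_t\|$, then $\|\bbu_{t+1}-\bbu_t\|\le4\ep\|\bbu_t\|$, and so $\|\bbu_t\|\le2\|\bbu_{t+1}\|$. By induction these bounds hold for all $t\ge1$.
Thus $\bbz^0\mapsto\bbz^t$ is injective, $\bbP_t$ is invertible, and $\bbR_t=\bbP_{t+1}\bbP_t^{-1}$ satisfies $\|\bbR_t-\bbI\|\le4\ep$.

\parabold{Step 2.}
For $t\ge1$, the chain rule gives
\begin{equation}\label{eq:R}
\bbR_t=\bbI+2\ep\bbJ_t-\ep\bbJ_{t-1}\bbR_{t-1}^{-1}.
\end{equation}
As $\bbJ\circ\tG$ is Lipschitz and $\|\bbz^t-\bbz^{t-1}\|\le3\ep$, we have $\bbJ_{t-1}=\bbJ_t+O(\ep)$. So $\bbR_t=\bbI+\ep\bbJ_t+O(\ep^2)$.
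For $t\ge2$, using this estimate for $\bbR_{t-1}$ in~\eqref{eq:R} gives $\bbR_t=\bbI+\ep(2\bbJ_t-\bbJ_{t-1})+\ep^2\bbJ_t^2+O(\ep^3)$. Since $\tr\bbJ=0$,
\[
\ln\det\bbR_t=\tr(\bbR_t-\bbI)-\tfrac12\tr\bigl((\bbR_t-\bbI)^2\bigr)+O(\ep^3)=\tfrac12\ep^2\tr\bbJ_t^2+O(\ep^3)=-C_t\ep^2+O(\ep^3).
\]
Also $\bbR_0=\bbI$ and $\bbR_1=\bbI+\ep\bbJ_1$, so $\ln\det\bbR_1=C_1\ep^2+O(\ep^3)=C_2\ep^2+O(\ep^3)$. Summing over $t<T$,
\[
\ln\det\bbP_T=-\ep^2\sum_{t=3}^{T-1}C_t+O(T\ep^3).
\]

\parabold{Step 3.}
Draw $j$ from $\bbx$ and $k$ from $\bby$ independently. The quantity $W_{jk}$ in~\eqref{eq:W} has mean zero in each index.
It differs from $A_{jk}-[\bbA\bby]_j$ by a mean-zero function of $k$, and from $A_{jk}-[\bbA\trans\bbx]_k$ by a mean-zero function of $j$.
So if $\bbB=\pm\bbA$, the cross terms in $C$ vanish and $C=\mp\sum_{j,k}x_jy_kW_{jk}^2$.
On a $2\times2$ sub-matrix whose strategies have probabilities above $\delta$, two of the $W_{jk}$ differ by at least $\alpha_1$.
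Hence $\mp C_t\ge\delta^2\alpha_1^2/2=2\gamma$. As $T-3\ge4T/7$, throughout $S$ we have
\[
\pm\ln\det\bbP_T~\ge~T\left(\tfrac87\gamma\ep^2-O(\ep^3)\right)~\ge~\pm T\ln(1\pm\gamma\ep^2)
\]
for small $\ep$. The change-of-variables formula completes the proof.
\end{proof}

\end{document}
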